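# The Limits of Finite-Horizon Approximations to Constrained Risk-Sensitive Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which real numbers occur as optimal values of finite-state-action, discounted, constrained risk-sensitive Markov decision processes (CRSMDPs) over Markovian randomized policies. Kumar, Bhat, Kavitha and Hemachandra approximate such a problem by an outer and an inner sequence of finite-horizon problems. The outer values tend to the optimal value, and the inner values do so under a local minimum condition on the constraint violation. We show that, for strictly feasible problems with computable data and infinite-horizon constraints, the two limits are exactly the pairs $0<\alpha\le\omega$ with $\alpha$ computably approximable from below and $\omega$ from above. In particular, there is a single fully observed discounted problem with two constraints whose optimal value is not a computable number. Under the local minimum condition, the optimal values are exactly the positive computable reals, but deciding the condition is $\Pi^0_2$-complete. Finally, noncomputable values occur precisely when at least two infinite-horizon constraints are allowed, one of them risk-sensitive. In all other cases the outer approximation converges geometrically.

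## 1 Introduction

In a discounted Markov decision process (MDP) with finitely many states and actions, the costs incurred after epoch $T$ are exponentially small in $T$. The optimal value can therefore be found to any accuracy by solving a finite-horizon problem whose length is known in advance. This paper asks whether that remains true under risk-sensitive (RS) constraints, by which we mean bounds on the expected exponential of a discounted cost.

Exponential utility was brought into MDPs by Howard and Matheson [2]. Without constraints, Jaquette [3] found that ultimately stationary optimal policies exist; Bäuerle, Pitera and Stettner [4] give a complete proof for both signs of the risk factor. Truncation with explicit error bounds is treated in [5]. Risk-neutral constrained MDPs reduce to linear programs [6]. Finite-horizon RS constraints are studied in [7, 8], and McMahan [9] approximates a broad class of constrained MDPs when small violations are tolerated.

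Our starting point is the work of Kumar, Bhat, Kavitha and Hemachandra [1] on infinite-horizon CRSMDPs over Markovian randomized (MR) policies. They truncate the costs at a horizon $T$ and either relax or tighten the bounds. The values of the relaxed, or *outer*, problems converge to the optimal value. Those of the tightened, or *inner*, problems converge to it if $0$ is not a local minimum value of the maximum constraint violation. Their theorems do not say how large $T$ must be, and they note that the local minimum condition may be hard to check. Their example in which it fails has no strictly feasible policy. It is thus natural to ask what the two sequences can converge to.

Undecidability is known for other discounted models. Comparing the value exactly with a threshold is undecidable for partially observed MDPs [10] and for non-rectangular robust MDPs [11]. In both models, however, the discounted value can be approximated to any precision. The uncomputability of approximations in [10] concerns undiscounted criteria.

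The main contribution of this paper is a complete description of the two limits. It shows that the optimal value of one fixed, fully observed, discounted problem can be a number that no algorithm approximates to arbitrary precision. We know of no earlier result of this kind for discounted MDPs. We also determine the exact difficulty of the local minimum condition, and the combinations of constraints that allow noncomputable values.

The proof makes an MR policy spell out a computation. Simulating a probabilistic automaton with a Markovian policy goes back at least to [12], where the specification refers to the state distribution at every epoch. We also borrow the use of squared differences as equality tests [13] and Turakainen's passage from signed to stochastic matrices [14]. Two further devices are needed here. One is a test that enforces the simulation through only two scalar constraints and creates no spurious local minima. The other is a telescoping reward that prevents the computation from stalling.

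Section 2 sets out the model and Section 3 states the results. Section 4 derives them from subsidiary results, which are proved in the appendices.

## 2 Model Framework

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $p(s'|s,a)$ the transition probabilities, and $x$ the initial state. An MR policy $\pi=\{d_t\}_{t\ge0}$ draws the action $A_t$ from a distribution $d_t(\cdot|X_t)$ that depends only on the epoch and the current state $X_t$. The set $\Pi_{\rm MR}$ of these policies is compact in the product topology, which is the topology used in [1]. It is metrized by $\operatorname{dist}(\pi,\pi')=\sup_{t,s}2^{-t}\|d_t(\cdot|s)-d'_t(\cdot|s)\|_1$.

We fix any rational discount factor $\beta\in(0,1)$ and any computable risk factor $\gamma\ne0$.

**Definition 2.1 [Cost functions:]** For an immediate cost function $c$, let $S_c=\sum_{t\ge0}\beta^tc(X_t,A_t)$. The standard discounted cost and the RS cost are
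$$v_c(\pi)=\mathbb E^\pi[S_c],\qquad J_c(\pi)=\mathbb E^\pi[e^{\gamma S_c}].$$
Summing only over $t<T$ gives the finite-horizon costs $v_{c,T}$ and $J_{c,T}$.

**Definition 2.2 [Effective reals:]** A real number is *left-c.e.* (*right-c.e.*) if it is the supremum (infimum) of a computable sequence of rationals. It is *computable* if it is both, that is, if an algorithm approximates it to any requested precision.

Positive left-c.e. reals need not be computable [15].

### 2.1 Problem Statement

The problem of [1] is to minimize $J:=J_R$ over $\Pi_{\rm MR}$ subject to
$$v_{C_i}(\pi)\le b_i\quad(1\le i\le M),\qquad J_{\hat C_j}(\pi)\le\hat b_j\quad(1\le j\le\hat M),$$
and finitely many finite-horizon constraints of either type. Let $h(\pi)$ be the largest difference between the left and right sides of a constraint, and let $h_+=\max\{h,0\}$. Both $J$ and $h$ are continuous. A policy is *feasible* if $h(\pi)\le0$ and *strictly feasible* if $h(\pi)<0$. We apply the same words to a problem that has such a policy. The optimal value is denoted by $V$.

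Let $C$ strictly exceed all immediate costs in absolute value, and put $K=C/(1-\beta)$. The problems $(P_T^\pm)$ minimize $J_{R,T}$ subject to the original finite-horizon constraints and
$$v_{C_i,T}(\pi)\le b_i\pm K\beta^T,\qquad J_{\hat C_j,T}(\pi)\le\hat b_je^{\pm|\gamma|K\beta^T}.$$
Denote their values by $V_T^\pm$. For a feasible problem, $V_T^+\to V$ [1, Theorem 3.4]. Also $V_T^-\to V$ if $0$ is not a local minimum value of $h$ [1, Theorem 3.2]. We use this hypothesis in the equivalent form

**(LM)** Every feasible policy is a limit of strictly feasible policies.

Truncation changes each $S_c$ by at most $K'\beta^T$ for some $K'<K$. Suppose there are no finite-horizon constraints. Then policies feasible for $(P_T^-)$ are strictly feasible, and each strictly feasible policy is feasible for $(P_T^-)$ when $T$ is large. Hence
$$V^-:=\lim_{T\to\infty}V_T^-=\inf\{J(\pi):h(\pi)<0\}.\tag{2.1}$$

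A problem is *computable* if all its data are computable reals. It is *basic* if its only constraints are $v_{C_1}(\pi)\le b_1$ and $J_{\hat C_1}(\pi)\le\cosh\gamma$, and its transition probabilities, immediate costs and $b_1$ are rational. For example, $\gamma=\ln2$ gives the utility $2^{S}$ and the bound $5/4$.

For a computable problem, $J$, $h$ and $\operatorname{dist}$ can be evaluated to any precision from finitely many decision rules, with known moduli of continuity. A grid search therefore computes the *unconstrained* minimum over $\Pi_{\rm MR}$ of any computable continuous combination of them.

## 3 Main results

The first result answers the question raised in the introduction.

**Theorem 3.1 [Limits of the two approximations:]** *A pair of reals $(\alpha,\omega)$ equals $(V,V^-)$ for some strictly feasible computable problem without finite-horizon constraints if and only if $0<\alpha\le\omega$, $\alpha$ is left-c.e., and $\omega$ is right-c.e. Every such pair is realized by a basic problem. It is also realized by a computable problem whose only constraints are two infinite-horizon RS constraints.*

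Strict feasibility thus places no bound on the error of the inner approximation. The outer approximation always converges, but one cannot in general tell when to stop.

**Corollary 3.2 [No effective horizon:]** *There is a strictly feasible basic problem whose optimal value is not computable. For this problem, no computable function $T^*$ satisfies $|V_T^+-V|\le\epsilon$ for all rational $\epsilon>0$ and all $T\ge T^*(\epsilon)$.*

Condition (LM) removes this obstruction, but it is strictly harder to decide than the halting problem. Recall that a property is $\Pi^0_2$ if it has the form "for all $i$ there exists $j$ such that a decidable relation holds".

**Theorem 3.3 [The local minimum condition:]**

1. *The optimal values of feasible computable problems satisfying (LM) are exactly the positive computable reals. Each is realized by a basic problem satisfying (LM).*
2. *Deciding whether a basic problem satisfies (LM) is $\Pi^0_2$-complete. Hardness holds already for strictly feasible problems.*

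The last result shows that the constraints in Theorem 3.1 are the fewest possible.

**Theorem 3.4 [Dichotomy in the constraints:]** *Fix $M$, $\hat M$ and the numbers of finite-horizon constraints of each type.*

1. *Suppose $\hat M=0$ or $M+\hat M=1$. For every feasible problem, with arbitrary real data, there are $A>0$ and $\chi\in(0,1]$ such that*
$$J(\pi)\ge V-A\,h_+(\pi)^\chi\quad\text{for all }\pi\in\Pi_{\rm MR}.\tag{3.1}$$
*Consequently $|V_T^+-V|=O(\beta^{\chi T})$, and $V$ is computable if the problem is.*
2. *In every other case, the optimal values of feasible computable problems are exactly the positive left-c.e. reals.*

**Remark 3.5** The examples depend on exact values of the bounds, and they must. A function on a second countable space has only countably many local minimum values, since each is its infimum over a basic open set. So (LM) holds after all but countably many common shifts of the bounds.

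## 4 Proofs of the Main Results

Negating the immediate costs inside the RS functions reverses the sign of $\gamma$, so we assume $\gamma>0$. Put $\bar\beta=\beta/2$.

### 4.1 Proof Outline of Theorem 3.1

We build a CRSMDP in which a policy writes an infinite word. The word contains a digit sequence $z$, which determines the objective value $F(z)$, together with a transcript of a computation with oracle $z$. The constraints check the transcript. They cannot be met if the computation rejects, are tight if it runs forever, and leave slack if it accepts.

#### 4.1.1 The objective as a function of the digits

Given positive integers $L_0,L,d$, let $D=2^d-1$. For $z\in\{0,\dots,D\}^{\mathbb N}$ define
$$F(z)=e^{-\gamma L_0}\Big[\frac23+\frac13\sum_{k\ge1}2^{-k}\exp\Big(\frac{\gamma L}{D}\sum_{j=1}^k\beta^jz_j\Big)\Big].$$
For a finite digit string $u$, let $I(u)$ be the open interval $(F(u0^\infty),F(uD^\infty))$. We write $I$ for the interval of the empty string.

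**Lemma 4.1** *Given a compact subset of $(0,\infty)$, one can choose $L_0,L,d$ so that $I$ contains it and the following hold.*

1. *For each $y\in I$ there is $z$ with $F(z)=y$ and $y\in I(z_1\cdots z_k)$ for all $k$. If $y$ is computable, $z$ can be taken computable.*
2. *For some constant $C_F$, $\;|F(z)-F(z')|\le C_F\sum_k\bar\beta^k1_{\{z_k\ne z'_k\}}$.*

#### 4.1.2 Encoding a computation in a word

A *machine* has finitely many counters, initially zero, and finitely many control states. Two states are final, one accepting and one rejecting, and the initial state is not final. Each non-final state names a counter. If that counter holds $j$, the machine reads whether $j=0$ and the oracle digit $z_{j+1}$. Depending on these, it changes state and adds $-1$, $0$ or $1$ to the counter, never $-1$ when $j=0$. Every oracle algorithm can be effectively converted to this form [17, Ch. 9].

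Fix a machine. Let $\mathrm{Acc}$ be the set of oracles it accepts, and $\mathrm{Run}$ the set on which it never halts.

Let $m=2d+2$ and $\mathcal A=\{\pm1\}^m$. An action, also called a *letter*, encodes a digit $z(a)$, a second *copy digit*, a *flag* bit and a *mark* bit. For an infinite word $w=w_1w_2\cdots$, let $z(w)$ be its digit sequence and $w_{k,i}$ the $i$th bit of $w_k$.

**Lemma 4.2 [Checking a transcript:]** *There are disjoint sets $W_{\rm run},W_{\rm acc}$ of infinite words and, for each $\rho\in(0,1/5]$, a real function $f$ on nonempty finite words, with the following properties.*

1. *$z(W_{\rm run})=\mathrm{Run}$ and $z(W_{\rm acc})=\mathrm{Acc}$. A word $w\in W_{\rm run}$ is in the closure of $W_{\rm acc}$ if and only if $z(w)$ is in the closure of $\mathrm{Acc}$.*
2. *Given weights $\theta_k\in[1,2]$, put*
$$\Theta=\sum_{l\ge1}\theta_{2^l}\big(\rho^{2^l}-\rho^{2^{l+1}}\big),\qquad\Phi(w)=\Theta+\sum_{k\ge1}\theta_kf(w_1\cdots w_k).$$
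*Then $\Phi=0$ on $W_{\rm run}$ and $\Phi>0$ outside $W_{\rm run}\cup W_{\rm acc}$. If $w\in W_{\rm acc}$ and $z(w)$ is accepted at step $l$, then $-2\rho^{2^l}\le\Phi(w)<0$.*
3. *Given $\nu>0$, for all sufficiently small rational $\rho$ there are rational $n\times n$ matrices $N_a$, $a\in\mathcal A$, with entries at most $\nu/n$ in absolute value, such that*
$$f(a_1\cdots a_k)=\bar\beta^k(N_{a_1}\cdots N_{a_k})_{1,n}.$$
*They can be computed from the machine and $\rho$.*

For $\nu\le1$, these matrices define a probabilistic automaton on $\{1,\dots,n\}\times\{\pm1\}$ with transitions
$$P_a\big((j',\iota')\,\big|\,(j,\iota)\big)=\frac1{2n}+\frac{\iota\iota'}2(N_a)_{j,j'}.$$
Any two transition distributions are within $\nu$ in total variation, and $j'$ is always uniform. The *output* of a state $(j,\iota)$ is $\iota1_{\{j=n\}}$. Reading $a$ multiplies the row vector $(\mathbb E[\iota1_{\{j=j_0\}}])_{j_0}$ by $N_a$. So, starting from $(1,+1)$, the mean output after $a_1\cdots a_k$ is $\bar\beta^{-k}f(a_1\cdots a_k)$.

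#### 4.1.3 Construction of the CRSMDP

The *working states* are the automaton states and one further state $\ell$. When the policy is said to pick a sign, that sign is the first bit of its action. Absorption means entering a costless absorbing state.

1. From $x$ the process moves to one of three equally likely states, labelled $\sigma\in\{0,+1,-1\}$.
2. At epoch 1, if $\sigma=0$, the policy picks a sign $\zeta$ and the process is absorbed. It moves to $\ell$ if $\sigma=+1$, and to $(1,+1)$ if $\sigma=-1$.
3. In a working state at epoch $k+1$, the policy picks the $k$th letter $a$. A successor is drawn from $P_a$, or is $\ell$ if the current state is $\ell$. With probability $1/2$ the process moves there. Otherwise we set $\tau=k$, draw $i$ uniformly from $\{0,\dots,m\}$, and move to an exit state.
4. The exit state records $\sigma$, $i$ and a number $\xi$. If $i\ge1$, then $\xi$ is the $i$th bit of $a$. If $i=0$, it is the output of the successor, taken as $0$ for $\ell$.
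5. If $i\ge1$ and $\xi=\sigma$, the process moves on to a state called *hub $i$*. Otherwise it is absorbed. At the hub, at epoch $\tau+3$, the policy picks a sign $\hat\sigma$, and the process is absorbed.

Both signs of $\sigma$ lead to the same hubs, so an MR policy has to guess $\sigma$ there. If all working states play the same letter, only one sign reaches each hub at a given epoch, and the guess can always be right.

Let $\varepsilon,r>0$ be rationals, to be fixed below. Put $Z=\varepsilon\beta^\tau(\sigma-\hat\sigma)/2$ if a hub is visited, and $Z=0$ otherwise. Put $Y=\varepsilon r\beta^\tau$ if $i\ge1$ and $\xi\ne\sigma$, $\;Y=\varepsilon\beta^\tau\xi$ if $i=0$, and $Y=0$ otherwise. Define
$$(S_1,S_2)=\begin{cases}(\sigma+Z,\;Y-Z),&\sigma=\pm1,\\(\zeta,\;-\zeta),&\sigma=0.\end{cases}$$
These are discounted sums of rational immediate costs. For $Z$, charge $\varepsilon\sigma/(2\beta^2)$ at the exit states that lead to a hub, and $-\varepsilon\hat\sigma/(2\beta^3)$ at the hub. The cost $Y$ is charged at the exit state, and $\sigma$ and $\zeta$ at epoch 1.

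For the objective, set $R(x,a)=-L_0$, $R(\ell,a)=Lz(a)/(D\beta)$, and $R=0$ elsewhere. The constraints are
$$G_1:=\mathbb E^\pi[e^{\gamma S_1}]-\cosh\gamma\le0,\qquad G_2:=\mathbb E^\pi[\psi(S_2)]-b\le0.$$
The choice $\psi(y)=y$ gives a standard discounted constraint, and $\psi(y)=e^{\gamma y}-1$ gives a second RS constraint. We treat both at once. Let $\psi_{\rm e},\psi_{\rm o}$ be the even and odd parts of $\psi$, and put
$$\kappa=\frac{\sinh\gamma}{\psi_{\rm o}(1)},\qquad\lambda=\kappa\psi'(0),\qquad\varepsilon_k=\varepsilon\beta^k,\qquad\theta_k=\frac{\psi_{\rm o}(\varepsilon_k)}{\psi'(0)\varepsilon_k},$$
$$b=\frac{\psi_{\rm e}(1)}3+\frac1{3(m+1)}\Big[\sum_{k\ge1}2^{-k}\Big(m\psi(r\varepsilon_k)+\frac{\psi_{\rm e}(\varepsilon_k)}n\Big)-\varepsilon\psi'(0)\Theta\Big].$$
When $\psi(y)=y$, we have $\theta_k=1$ and $\Theta$ telescopes to $\rho^2$. Then
$$b=\frac{\varepsilon}{3(m+1)}\Big(\frac{mr\beta}{2-\beta}-\rho^2\Big)$$
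is rational, and the problem is basic.

#### 4.1.4 Rounding a policy to a word

We describe a policy by the following quantities.

- $q^\pm_{k,i}$ is the probability that bit $i$ of the $k$th letter equals $\sigma$, given $\sigma=\pm1$ and $\tau\ge k$.
- $g_{k,i}$ is the probability of picking $+1$ at hub $i$ at epoch $k+3$.
- $\bar\xi_k$ is the mean output of the automaton after $k$ letters, given $\sigma=-1$ and $\tau\ge k$.
- $\bar\zeta$ is the mean of $\zeta$, given $\sigma=0$.

Define
$$B_k^\pm=\frac{e^{\pm\gamma}(e^{\pm\gamma\varepsilon_k}-1)+\kappa\psi(\mp\varepsilon_k)}{\varepsilon_k},\qquad r_k=\frac{\kappa\psi(r\varepsilon_k)}{\varepsilon_k},$$
$$\varphi_{k,i}=B_k^+q^+_{k,i}(1-g_{k,i})+B_k^-q^-_{k,i}g_{k,i}+r_k(1-q^+_{k,i}-q^-_{k,i}).$$

**Lemma 4.3** *Every policy satisfies*
$$\Lambda:=\frac{3(m+1)}\varepsilon(G_1+\kappa G_2)=\sum_{k\ge1}\bar\beta^k\sum_{i=1}^m\varphi_{k,i}+\lambda\Big(\Theta+\sum_{k\ge1}\theta_k\bar\beta^k\bar\xi_k\Big).\tag{4.1}$$
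*One can choose $r$, $\varepsilon$ and constants $c_0,B>0$, depending only on $\gamma$ and $\psi$, so that for all $k$ we have $\theta_k\in[1,2]$ and*
$$c_0\le r_k\le B_k^--c_0,\qquad B_k^-<B_k^+\le B,\qquad r_k-B_k^-\big(1-r_k/B_k^+\big)\ge c_0.\tag{4.2}$$
*The choice can also ensure that a feasible policy which is a limit of policies with $\Lambda<0$ is a limit of strictly feasible policies.*

Fix these constants. Next choose a rational $\nu\in(0,1]$, and then a rational $\rho$ as in Lemma 4.2(3), such that
$$\nu(mB+8\lambda)\le c_0/4,\qquad8\lambda C_F\rho\le c_0.\tag{4.3}$$
This completes the construction.

The *rounding* of $\pi$ is the word $w=w(\pi)$ with $w_{k,i}=+1$ exactly when $g_{k,i}\ge1/2$. Let $\delta^\pm_{k,i}$ be the probability that bit $i$ of the $k$th letter differs from $w_{k,i}$, given $\sigma=\pm1$ and $\tau\ge k$. Put
$$\Delta(\pi)=\sum_{k,i}\bar\beta^k(\delta^+_{k,i}+\delta^-_{k,i}).$$

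We say that $\pi$ *follows* $w$ if $(q^+_{k,i},q^-_{k,i},g_{k,i})$ is $(1,0,1)$ whenever $w_{k,i}=+1$, and $(0,1,0)$ whenever $w_{k,i}=-1$. One such policy is $\pi_w$. It plays $w_k$ in every working state at epoch $k+1$, picks $w_{k,i}$ at hub $i$ at epoch $k+3$, and has $\bar\zeta=0$.

**Lemma 4.4 [Rounding:]** *For every policy $\pi$, with $w=w(\pi)$,*
$$\Lambda(\pi)\ge\frac{c_0}4\Delta(\pi)+\lambda\Phi(w),\qquad|J(\pi)-F(z(w))|\le C_F\Delta(\pi).$$
*If $\pi$ follows $w$, then $\Lambda(\pi)=\lambda\Phi(w)$, $J(\pi)=F(z(w))$, and $Z=0$ almost surely.*

**Proposition 4.5**

1. *For each $z\in\mathrm{Run}\cup\mathrm{Acc}$ there is a feasible policy of cost $F(z)$. If $z\in\mathrm{Acc}$, this policy is a limit of strictly feasible policies.*
2. *Let $\pi$ be feasible. Either $h(\pi)=0$ and $J(\pi)=F(z)$ for some $z\in\mathrm{Run}$, or $|J(\pi)-F(z)|\le2^{-l}$ for some $z$ accepted at a step $l$.*

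#### 4.1.5 Proof of Theorem 3.1 and Corollary 3.2

For necessity, $0<V\le V^-<\infty$ is clear. By compactness, a rational $y$ satisfies $y<V$ exactly when $\min_\pi\max\{h(\pi),J(\pi)-y\}>0$. This minimum is computable uniformly in $y$, so $V$ is left-c.e. The argument applies to every feasible computable problem.

Next let $\{\pi_j\}$ be a computable dense sequence of policies. The indices with $h(\pi_j)<0$ can be enumerated, and these policies are dense in the open set $\{h<0\}$. Hence $\inf\{J:h<0\}$ is right-c.e., and (2.1) applies.

For sufficiency, apply Lemma 4.1 to $[\alpha,\omega]$, and use the following machine. It approximates $F(z)$ ever more closely, while enumerating lower bounds for $\alpha$ and upper bounds for $\omega$. If it verifies $F(z)<\alpha$, it rejects. If it verifies $F(z)>\omega+2^{-l}$ for some $l$, it waits $l$ further steps and accepts. Then
$$\mathrm{Run}=\{\alpha\le F\le\omega\},\qquad\mathrm{Acc}=\{F>\omega\},$$
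and acceptance at step $l$ implies $F(z)>\omega+2^{-l}$.

By Proposition 4.5(2), feasible policies cost at least $\alpha$, and strictly feasible ones cost more than $\omega$. Since $F$ takes every value in $I$, Proposition 4.5(1) gives a feasible policy of cost $\alpha$ and strictly feasible policies with costs tending to $\omega$. Thus $(V,V^-)=(\alpha,\omega)$ for both choices of $\psi$.

For the corollary, take $\alpha$ noncomputable and $\omega>\alpha$ rational. Since $K'<K$, there is a rational $\eta>0$ such that, for every $T$, all policies with $h\le\eta\beta^T$ are feasible for $(P_T^+)$. Suppose $T^*$ were computable. Given $\epsilon$, choose $T\ge T^*(\epsilon)$ so large that $|J-J_{R,T}|\le\epsilon$ everywhere. Then $J\ge V-2\epsilon$ wherever $h\le\eta\beta^T$. As $J>0$ and $\omega>V$,
$$V-2\epsilon\le\min_\pi\Big[J(\pi)+\frac{\omega\,h_+(\pi)}{\eta\beta^T}\Big]\le V.$$
This would make $V$ computable. $\Box$

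**Remark 4.6** With a third constraint, the bound $\cosh\gamma$ can be avoided, at the price of strict feasibility. In the basic problem just built, replace the constraints by
$$\mathbb E[e^{\gamma Z}]\le1,\qquad\mathbb E[-Z]\le0,\qquad\mathbb E[Y]\le b.$$
By strict convexity, the first two force $Z=0$ almost surely. A policy satisfying all three is therefore feasible for the basic problem once $\bar\zeta$ is reset to $0$, which does not change $J$. Conversely, the policies $\pi_w$ with $w\in W_{\rm run}$ satisfy all three. So the value is still $\alpha$. For rational $\gamma$, every number in this problem is rational.

### 4.2 Proof Outline of Theorem 3.3

To determine when the constructed problem satisfies (LM), we must know the local minima of $\Lambda$, including any far from the policies $\pi_w$. The last inequality in (4.2) was imposed for this purpose.

**Lemma 4.7 [No spurious local minima:]** *Every local minimizer of $\Lambda$ on $\Pi_{\rm MR}$ follows a word.*

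**Proposition 4.8** *The constructed problem satisfies (LM) if and only if $\mathrm{Run}$ is contained in the closure of $\mathrm{Acc}$.*

#### 4.2.1 Proof of Theorem 3.3

(1) Under (LM), $V=\inf\{J:h<0\}$. By Section 4.1.5, $V$ is then both left-c.e. and right-c.e.

Conversely, let $\alpha>0$ be computable. By Lemma 4.1, take a computable $z^*$ with $F(z^*)=\alpha$ and $\alpha\in I(z_1^*\cdots z_k^*)$ for all $k$. The machine looks for the first $k$ with $z_k\ne z_k^*$. If it finds one, it puts $z^{(k)}=z_1^*\cdots z_{k-1}^*D^\infty$, for which $F(z^{(k)})>\alpha$. It then runs two searches in parallel and acts on the first to succeed.

- If it verifies $F(z)<F(z^{(k)})$, it rejects.
- If it verifies $F(z)>\alpha+2^{-l}$ for some $l$, it waits $l$ steps and accepts.

One search always succeeds, so $\mathrm{Run}=\{z^*\}$, and Proposition 4.5 gives $V=\alpha$. Since $F(z^{(k)})>F(z^*)$ for every $k$, infinitely many $k$ have $z_k^*\ne D$. For each of them $z^{(k)}$ is accepted. These sequences tend to $z^*$, so (LM) holds by Proposition 4.8.

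(2) With $\{\pi_j\}$ dense as before, (LM) holds exactly when, for every $j$ and every rational $\eta>0$, one of the following is true:

- $\min_\pi\max\{h(\pi),\operatorname{dist}(\pi,\pi_j)-\eta\}>0$;
- some $j'$ has $\operatorname{dist}(\pi_{j'},\pi_j)<2\eta$ and $h(\pi_{j'})<0$.

Each alternative, when true, can be verified in finite time. So (LM) is $\Pi^0_2$.

It is $\Pi_2^0$-complete to decide whether a program enumerates an infinite set [16, Ch. IV]. Given a program, let the machine look for the first $k$ with $z_k\ne0$. It accepts if $k=1$ or if the program lists a new element at stage $k$, and otherwise rejects. Then $\mathrm{Run}=\{0^\infty\}$, which lies in the closure of $\mathrm{Acc}$ exactly when the set is infinite. With $F$ and the constants of Lemma 4.3 fixed, the basic problem is computable from the program. It is strictly feasible because $\mathrm{Acc}\ne\varnothing$. Proposition 4.8 completes the reduction. $\Box$

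### 4.3 Proof Outline of Theorem 3.4

In the cases of part (1), a nearly feasible policy can be repaired at small cost. The first few decision rules are repaired by the Łojasiewicz inequality. The remaining ones are repaired through occupation measures if $\hat M=0$, and through the optimality equation of the single RS constraint otherwise.

**Proposition 4.9** *For a feasible problem with $\hat M=0$ or $(M,\hat M)=(0,1)$, there are $A>0$ and $\chi\in(0,1]$ with the following property. For every $\pi$ there is a feasible $\pi'$ with $|J(\pi)-J(\pi')|\le Ah_+(\pi)^\chi$.*

#### 4.3.1 Proof of Theorem 3.4

Proposition 4.9 gives (3.1). Since $h$ is bounded, $A$ and $\chi$ may be taken rational. Then $V=\min_\pi[J+Ah_+^\chi]$, which is computable if the problem is. Every feasible policy is feasible for $(P_T^+)$, and every policy feasible for $(P_T^+)$ has $h_+=O(\beta^T)$. Together with $|J-J_{R,T}|=O(\beta^T)$, this gives the rate.

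In every other case, the available constraints include one of the two pairs in Theorem 3.1. Give the remaining constraints zero costs and the bound $2$, so that they always hold. Part (2) now follows from Section 4.1.5. $\Box$

## 5 Conclusions

For strictly feasible problems with infinite-horizon constraints, the limits of the two approximations in [1] are restricted only by positivity, order and one-sided computability. The absence of an explicit horizon in [1] is therefore unavoidable, and no other method can approximate the optimal value in general. Condition (LM) restores computability but cannot be decided. One infinite-horizon constraint, or any number of risk-neutral ones, gives geometric convergence of the outer approximation with no further condition.

The construction uses the Markov restriction essentially, since a policy that remembers its accumulated cost knows $\sigma$ at the hubs. We leave open whether the value over history-dependent policies is always computable.

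## A Proofs for Results from Subsection 4.1

*Proof of Lemma 4.1.* We have $F(0^\infty)=e^{-\gamma L_0}$ and $F(D^\infty)>\frac13e^{\gamma(\beta L-L_0)}$. So $I$ contains the given set, for every $d$, once $L_0$ and then $L$ are large.

Extend $F$ to real digits in $[0,D]$. With $c_F=2\gamma Le^{-\gamma L_0}/(3D)$ and $H=e^{\gamma L/(1-\beta)}$,
$$c_F\bar\beta^k\le\partial F/\partial z_k\le Hc_F\bar\beta^k.$$
This gives (2) with $C_F=DHc_F$.

Choose $d$ so that $D\bar\beta>H$. For a string $u$ of length $k-1$ and a digit $j<D$,
$$F(u\,j\,D^\infty)-F(u\,j\,0^\infty)\ge Dc_F\bar\beta^{k+1}>Hc_F\bar\beta^k\ge F(u\,(j+1)\,0^\infty)-F(u\,j\,0^\infty).$$
Consecutive intervals $I(uj)$ therefore overlap, and together they cover $I(u)$. Choose digits one at a time so that $y$ stays in the current interval. The lengths tend to zero, so $F(z)=y$. For computable $y$, membership in these open intervals can be verified in finite time, so a parallel search finds each digit. $\Box$

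*Proof of Lemma 4.2.* Set aside the first letter of a word, and cut the rest into *blocks* after each marked letter. In a complete block, find the first letter that is flagged or marked. Let $j$ be the number of letters before it in the block, and let $y$ be its copy digit. The block drives one step of a simulated machine, which uses $j$ and $y$ in place of the counter content and the oracle digit. The simulated counters may take any integer values.

A *checkpoint* is a prefix ending with a complete block at whose start the simulated machine is not in a final state. It is *correct* if

- (a) the copy digits of that block are, in order, exactly the digits of all letters before the block; and
- (b) $j$ equals the content of the simulated counter named at that step.

Suppose the first $l$ checkpoints are correct. By (a), their lengths are $2,4,\dots,2^l$, and $y=z_{j+1}$ in each block. By (b), they reproduce the first $l$ steps of the machine on any oracle $z$ that extends their digits. Conversely, for any such $z$, the prefix can be continued with digits $z$ and correct checkpoints until the machine halts, or forever. This is possible because the next block has length $2^l$ and the counters are at most $l<2^l$. The same holds for $l=0$ and a one-letter prefix.

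Let $W_{\rm run}$ consist of the words with infinitely many checkpoints, all correct. Let $W_{\rm acc}$ consist of those whose checkpoints are all correct and end in acceptance. The preceding paragraph and the continuity of $w\mapsto z(w)$ prove (1).

Code digit strings injectively by $\operatorname{code}(\varnothing)=0$ and $\operatorname{code}(uy)=(D+2)\operatorname{code}(u)+y+1$. At a checkpoint $u$, let $E(u)$ be the squared difference of the codes of the two strings in (a), plus the squared difference of the two numbers in (b). Put $E=0$ elsewhere. Thus $E$ is a nonnegative integer, positive exactly at incorrect checkpoints. Let $\operatorname{chk}$ and $\operatorname{acc}$ be the indicators of checkpoints and of checkpoints whose step accepts. For $u$ of length $k$, define
$$f(u)=\rho^k\big(3E(u)-\operatorname{acc}(u)\big)-(\rho^k-\rho^{2k})\operatorname{chk}(u).$$

To prove (2), let $\Theta_l$ be the series $\Theta$ with its first $l$ terms removed. By telescoping, $0<\Theta_l\le2\rho^{2^{l+1}}$. There are three cases.

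- If there are infinitely many checkpoints, all correct, their terms cancel $\Theta$ and $\Phi=0$.
- If there are exactly $l\ge0$ checkpoints, all correct, then $\Phi=\Theta_l>0$ unless the last one accepts. If it accepts, $\Phi=\Theta_l-\theta_{2^l}\rho^{2^l}\in[-2\rho^{2^l},0)$.
- Otherwise let the first incorrect checkpoint have length $k$ and be preceded by $l$ correct ones, none of which can accept. Its term is at least $\rho^k$, and the term of each length $k'>k$ is at least $-4\rho^{k'}$. Since $\rho\le1/5$, we get $\Phi\ge\Theta_l+\rho^k\big(1-4\rho/(1-\rho)\big)>0$.

To prove (3), read the word with a finite control and finitely many integer registers. The registers hold the simulated counters, the count $j$, and three codes: of all digits so far, of the digits before the current block, and of that block's copy digits. Two more registers receive the differences in (a) and (b) at the end of a block. The remaining information is finite and is kept in the control.

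Each letter updates the registers by an integer affine map determined by the letter and the control state. Form the vector of all products of a control-state indicator with a monomial of degree at most two in the registers. Each letter $a$ acts on this vector by an integer matrix $U_a$, and $E$, $\operatorname{chk}$ and $\operatorname{acc}$ are linear functions of it. Hence
$$\bar\beta^{-k}f(a_1\cdots a_k)=\mathbf u\,\tilde U_{a_1}\cdots\tilde U_{a_k}\mathbf v,\qquad\tilde U_a=\bar\beta^{-1}(\rho U_a\oplus\rho^2U_a),$$
for an integer row $\mathbf u$ and column $\mathbf v$ independent of $\rho$. Take
$$N_a=\begin{pmatrix}0&\mathbf u\tilde U_a&\mathbf u\tilde U_a\mathbf v\\0&\tilde U_a&\tilde U_a\mathbf v\\0&0&0\end{pmatrix}.$$
The size $n$ does not depend on $\rho$, and all entries are $O(\rho)$. $\Box$

*Proof of Lemma 4.3.* We compute $\mathbb E[e^{\gamma S_1}+\kappa\psi(S_2)]$. On $\sigma=0$, the choice of $\kappa$ makes the integrand equal $\cosh\gamma+\kappa\psi_{\rm e}(1)$ for both values of $\zeta$. On $\sigma=\pm1$, subtract the baseline $e^{\pm\gamma}$, whose total contribution is $\frac23\cosh\gamma$.

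Each combination of a sign $\sigma$, a value $\tau=k$ and an index $i$ has probability $2^{-k}/(3(m+1))$. Let $i\ge1$. Since the policy is Markovian, its guess at hub $i$ at epoch $k+3$ has the same law for both signs. A wrong guess adds $\varepsilon_kB_k^\pm$ to the baseline, a right guess adds nothing, and missing the hub adds $\varepsilon_kr_k$. Summed over the two signs, the conditional mean additions equal $\varepsilon_k(\varphi_{k,i}+r_k)$.

For $i=0$, only $\sigma=-1$ contributes. There $\xi\ne0$ with probability $1/n$, so the mean addition is $\kappa\psi_{\rm e}(\varepsilon_k)/n+\lambda\varepsilon_k\theta_k\bar\xi_k$. Summing and subtracting $\cosh\gamma+\kappa b$ gives (4.1).

As $\varepsilon\to0$, uniformly in $k$,
$$B_k^+\to B^+:=\gamma e^\gamma-\lambda,\qquad B_k^-\to B^-:=\lambda-\gamma e^{-\gamma},\qquad r_k\to\lambda r,\qquad1\le\theta_k\to1.$$
Here $\lambda$ is $\sinh\gamma$ or $\gamma$. In both cases $\gamma e^{-\gamma}<\lambda<\gamma\cosh\gamma$, so $B^+>B^->0$. Choose a rational $r$ with
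$$\frac{B^+B^-}{B^++B^-}<\lambda r<B^-.$$
Then (4.2) holds for suitable $c_0,B$ and all small $\varepsilon$.

Finally,
$$G_1=\tfrac13\bar\zeta\sinh\gamma+O(\varepsilon),\qquad\kappa G_2=-\tfrac13\bar\zeta\sinh\gamma+O(\varepsilon).$$
The remainders do not depend on $\bar\zeta$, and their bounds are uniform in the policy, $m$, $n$ and $\rho$. Take $\varepsilon$ so small that feasibility forces $|\bar\zeta|<1$.

Let $\pi$ be feasible. If $\Lambda(\pi)<0$, one of $G_1,G_2$ is negative, and an arbitrarily small change of $\bar\zeta$ makes both negative. Otherwise $G_1(\pi)=G_2(\pi)=0$. Given policies tending to $\pi$ with $\Lambda<0$, add $3(\kappa G_2-G_1)/(2\sinh\gamma)$ to the value of $\bar\zeta$ in each. These shifts tend to zero, so they are eventually admissible. They make $G_1$ and $\kappa G_2$ equal without changing their sum, so both become negative. $\Box$

*Proof of Lemma 4.4.* Dropping the indices of $q^\pm$ and $g$,
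$$\varphi_{k,i}=g\big[r_k(1-q^+)+(B_k^--r_k)q^-\big]+(1-g)\big[(B_k^+-r_k)q^++r_k(1-q^-)\big].$$
If $g\ge1/2$, then $\delta^+_{k,i}=1-q^+$ and $\delta^-_{k,i}=q^-$. Otherwise $\delta^+_{k,i}=q^+$ and $\delta^-_{k,i}=1-q^-$. In both cases (4.2) gives $\varphi_{k,i}\ge\frac{c_0}2(\delta^+_{k,i}+\delta^-_{k,i})$.

Couple the automaton driven by $\pi$ with the automaton reading $w$. They can first separate at step $j$ only if the letter drawn differs from $w_j$, and then with probability at most $\nu$. Hence
$$\big|\bar\xi_k-\bar\beta^{-k}f(w_1\cdots w_k)\big|\le2\nu\sum_{j\le k}\sum_i\delta^-_{j,i}.$$
Since $\theta_k\le2$ and $\bar\beta<1/2$, the last term of (4.1) differs from $\lambda\Phi(w)$ by at most $8\lambda\nu\Delta\le c_0\Delta/4$. This proves the first inequality.

Draw digits $z'_k$ independently according to the rules of $\pi$ at $\ell$ at the epochs $k+1$. Then $J(\pi)=\mathbb E[F(z')]$, and Lemma 4.1(2) gives the second inequality. If $\pi$ follows $w$, then $\Delta$ and all $\varphi_{k,i}$ vanish, and no guess is wrong. $\Box$

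*Proof of Proposition 4.5.* (1) Take $w\in W_{\rm run}\cup W_{\rm acc}$ with $z(w)=z$. The policy $\pi_w$ has cost $F(z)$, $G_1=0$ and $\Lambda=\lambda\Phi(w)\le0$, so it is feasible. If $z\in\mathrm{Acc}$, then $\Lambda<0$ and the last assertion of Lemma 4.3 applies.

(2) Feasibility gives $\Lambda\le0$. By Lemma 4.4, $w=w(\pi)$ has $\Phi(w)\le0$. If $w\in W_{\rm run}$, then $\Delta=\Lambda=0$, which gives the first alternative. Otherwise $w\in W_{\rm acc}$, with acceptance at some step $l$, and $\Delta\le8\lambda\rho^{2^l}/c_0$. By (4.3), $C_F\Delta\le\rho^{2^l-1}\le2^{-l}$. $\Box$

## B Proofs for Results from Subsection 4.2

*Proof of Lemma 4.7.* Fix $k,i$ and write $q^\pm,g,\varphi$ for the corresponding quantities at a local minimizer. We can vary $g$ without changing any other variable in (4.1). The same holds for $q^+$: with small probability, overwrite bit $i$ of the letter drawn at $\ell$. So $(q^+,g)$ locally minimizes $\varphi$ on $[0,1]^2$.

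Overwriting bit $i$ in all automaton states at epoch $k+1$ changes $q^-$ by any small admissible amount $\eta$. It alters the letter with probability $|\eta|$ and leaves its other bits alone. The law of the next automaton state thus moves by at most $\nu|\eta|$ in total variation. Each $q^-_{k',i'}$ with $k'>k$ moves by at most $\nu|\eta|$, and each $\bar\xi_{k'}$ with $k'\ge k$ by at most $2\nu|\eta|$.

Since $|\partial\varphi_{k',i'}/\partial q^-_{k',i'}|\le B$, these indirect effects change $\Lambda$ by at most
$$\bar\beta^k|\eta|\,\nu(mB+8\lambda)\le\bar\beta^k|\eta|\,c_0/4.$$
The direct effect is $\bar\beta^k\eta(B_k^-g-r_k)$. Therefore
$$B_k^-g-r_k\ge c_0\ \Rightarrow\ q^-=0,\qquad B_k^-g-r_k\le-c_0\ \Rightarrow\ q^-=1.\tag{B.1}$$

Suppose $q^+=1$. Then $\partial\varphi/\partial g=B_k^-q^--B_k^+<0$, so $g=1$. By (4.2) and (B.1), $q^-=0$.

Suppose instead $q^+<1$. Then $\partial\varphi/\partial q^+=B_k^+(1-g)-r_k\ge0$, so $g\le1-r_k/B_k^+$. By (4.2) and (B.1), $q^-=1$. If $q^+>0$, this derivative vanishes and $g=1-r_k/B_k^+\in(0,1)$. But $\varphi$ is affine in each of $q^+$ and $g$, with mixed derivative $-B_k^+\ne0$, so it has no interior local minimum. Thus $q^+=0$. Now $\partial\varphi/\partial g=B_k^->0$, so $g=0$. $\Box$

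*Proof of Proposition 4.8.* Suppose $\mathrm{Run}$ lies in the closure of $\mathrm{Acc}$, and let $\pi$ be feasible. By Lemma 4.3, it suffices to show that $\pi$ is a limit of policies with $\Lambda<0$. If it is not, then $\pi$ is a local minimizer of $\Lambda$ with $\Lambda(\pi)=0$. By Lemmas 4.7 and 4.4, it follows a word $w$ with $\Phi(w)=0$, so $w\in W_{\rm run}$.

For each $T$, Lemma 4.2(1) gives $w'\in W_{\rm acc}$ with the same first $T$ letters as $w$. The policy that uses $\pi$ before epoch $T$ and $\pi_{w'}$ from then on follows $w'$, so it has $\Lambda<0$. These policies tend to $\pi$, a contradiction.

Conversely, suppose some point of $\mathrm{Run}$ is outside the closure of $\mathrm{Acc}$. Then some $w\in W_{\rm run}$ has a prefix shared by no word of $W_{\rm acc}$. The policy $\pi_w$ is feasible, and the rounding of every policy near it has this prefix. By Lemma 4.4, such policies have $\Lambda\ge0$, so none is strictly feasible. $\Box$

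## C Proofs for Results from Subsection 4.3

The auxiliary notation in this appendix is independent of Section 4.1. We use two published results.

- *Łojasiewicz inequality* [18, Cor. 2.6.7]. Let $\phi\ge0$ be a continuous semialgebraic function on a compact semialgebraic set, with at least one zero. Then the distance to its zero set is at most $A\phi^\chi$ for some $A,\chi>0$.
- *Derman–Strauch theorem* [19]. For any history-dependent policy, the MR policy $d_t(a|s)=\mathbb P(A_t=a\mid X_t=s)$ gives the same law of $(X_t,A_t)$ for every $t$.

Let $y_t,y'_t$ be the laws of $(X_t,A_t)$ under MR policies $\pi,\pi'$. For each cost function $c$ there is a constant $A_c$ with
$$|J_c(\pi)-J_c(\pi')|\le A_c\sum_t\beta^t\,\mathbb E^\pi\|d_t(\cdot|X_t)-d'_t(\cdot|X_t)\|_1\le2A_c\sum_t\beta^t\|y_t-y'_t\|_1.\tag{C.1}$$
For the first inequality, couple the processes until their actions first differ. This happens at epoch $t$ with probability at most the expectation shown, and it then changes $e^{\gamma S_c}$ by $O(\beta^t)$. The second follows from the triangle inequality, since the state marginals differ by at most $\|y_t-y'_t\|_1$.

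*Proof of Proposition 4.9.* Assume $h_+(\pi)>0$. Call a quantity *small* if it is at most $Ah_+(\pi)^\chi$, with $A,\chi>0$ independent of $\pi$. Since $h$ is bounded, sums and positive powers of small quantities are small, and $\chi$ may be decreased. Let $N\ge1$ be at least the horizon of each finite-horizon constraint. Those constraints are polynomial inequalities in the prefix $\mathbf d=(d_0,\dots,d_{N-1})$.

**Case 1: $\hat M=0$.** Let $\mu_{\mathbf d}$ be the law of $X_N$, and put $o=\sum_{t\ge N}\beta^{t-N}y_t$. Then $o\ge0$, and it satisfies the flow equation with source $\mu_{\mathbf d}$:
$$\sum_ao(s,a)-\beta\sum_{s',a'}p(s|s',a')o(s',a')=\mu_{\mathbf d}(s).$$
The pairs $(\mathbf d,o)$ with these properties form a compact semialgebraic set on which all constraints are polynomial. By the Łojasiewicz inequality, some such pair $(\mathbf d',o')$ satisfies all constraints, with every entry of $\mathbf d-\mathbf d'$, $o-o'$ and $\mu_{\mathbf d}-\mu_{\mathbf d'}$ at most $\eta^2$ in absolute value, where $\eta>0$ is small. Since $J$ is bounded, we may assume $\eta<1$.

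We realize $(\mathbf d',o')$ by a history-dependent policy that uses $\mathbf d'$ and then imitates $\pi$ until a switching time $\tau\ge N$. In state $s$ at epoch $N$, it switches at once if $\mu_{\mathbf d}(s)<\eta$. Otherwise it starts imitating with probability $(1-\eta)\mu_{\mathbf d}(s)/\mu_{\mathbf d'}(s)\le1$, and switches with the remaining probability. While imitating, it draws actions from $\pi$. As soon as a drawn pair has $o(s,a)<\eta$, it discards the draw and switches.

For $t\ge N$, let $y''_t(s,a)=\mathbb P(X_t=s,A_t=a,\tau>t)$. By induction, $y''_t\le(1-\eta)y_t1_{\{o\ge\eta\}}$. Hence
$$o'':=\sum_{t\ge N}\beta^{t-N}y''_t\le(1-\eta)\,o\,1_{\{o\ge\eta\}}\le o'.$$
Put $\varrho(s)=\mathbb E[\beta^{\tau-N};\,\tau<\infty,X_\tau=s]$. Then $o''$ satisfies the flow equation with source $\mu_{\mathbf d'}-\varrho$, so $o'-o''\ge0$ satisfies it with source $\varrho$.

From epoch $\tau$ on, use the stationary rule proportional to $(o'-o'')(s,\cdot)$, chosen arbitrarily where this vanishes. For a fixed stationary rule and source, the flow equation has a unique solution. The discounted occupation from $\tau$ on is therefore $o'-o''$, and the total is $o'$. The Derman–Strauch theorem gives an MR policy $\pi'$ with prefix $\mathbf d'$ and the same marginals, and $\pi'$ is feasible.

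The initial switch has probability at most $(1+|\mathcal S|)\eta$. Each pair with $o(s,a)<\eta$ contributes at most $\eta$ to $\mathbb E[\beta^{\tau-N}]$. Since $y''_t$ lies below both $y_t$ and $y'_t$,
$$\sum_{t\ge N}\beta^{t-N}\|y_t-y'_t\|_1\le2\sum_{t\ge N}\beta^{t-N}\mathbb P(\tau\le t)=\frac{2\,\mathbb E[\beta^{\tau-N}]}{1-\beta}=O(\eta).$$
For $t<N$ the marginals differ by $O(\eta^2)$. By (C.1), $|J(\pi)-J(\pi')|$ is small.

**Case 2: $(M,\hat M)=(0,1)$.** Write $c=\hat C_1$ and $\Psi_t=\exp\big(\gamma\sum_{j<t}\beta^jc(X_j,A_j)\big)$. Given functions $W_t$ on $\mathcal S$ tending to $1$, define the *gaps*
$$\Gamma_t(s,a)=e^{\gamma\beta^tc(s,a)}\sum_{s'}p(s'|s,a)W_{t+1}(s')-W_t(s).$$
Telescoping gives, for every policy and every $T\ge0$,
$$J_c(\pi)=\mathbb E^\pi[\Psi_TW_T(X_T)]+\sum_{t\ge T}\bar\Gamma_t,\qquad\bar\Gamma_t:=\mathbb E^\pi[\Psi_t\Gamma_t(X_t,A_t)].\tag{C.2}$$

We claim that the $W_t$ can be chosen so that $\min_a\Gamma_t(s,a)=0$ for all $t,s$, and every positive gap is at least $c_1\beta^{kt}$, for some $c_1>0$ and $k\ge1$. We use the analyticity argument of [3, 4].

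For a deterministic stationary policy $f$, let $W^f(s,u)=\mathbb E_s^f[e^{\gamma uS_c}]$ and
$$\Gamma^f(s,a,u)=e^{\gamma uc(s,a)}\sum_{s'}p(s'|s,a)W^f(s',\beta u)-W^f(s,u).$$
These finitely many functions of $u$ are analytic, and they vanish for $a=f(s)$. On some interval $(0,u_0]$, each is identically zero or has a constant strict sign. Choose $f$ to minimize $\sum_sW^f(s,u_0)$.

If some $\Gamma^f(s,a,\cdot)$ were negative on this interval, change $f(s)$ to $a$. Apply (C.2) to the new policy, with risk factor $\gamma u_0$, $T=0$ and $W_t=W^f(\cdot,\beta^tu_0)$. It shows that the cost does not increase from any initial state and strictly decreases from $s$, contrary to the choice of $f$. So all $\Gamma^f$ are nonnegative on $(0,u_0]$.

Put $W_t=W^f(\cdot,\beta^t)$ when $\beta^t\le u_0$, and define the finitely many earlier $W_t$ backwards by $\min_a\Gamma_t(s,a)=0$. A nonzero analytic function vanishes to finite order at $0$, so the claim follows.

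We now repair $\pi$ in three steps.

*Step 1.* By the Łojasiewicz inequality, a small change of $\mathbf d$ makes the finite-horizon constraints hold. By (C.1), the change in $J$ is small, and so is the remaining violation $\eta=(J_c(\pi)-\hat b_1)_+$. We keep the name $\pi$ and assume $\eta>0$.

*Step 2.* Choose weights $\lambda_t\in[0,1]$ that equal $0$ before some epoch $t_0\ge N$ and $1$ after it, as follows. If $\sum_{t\ge N}\bar\Gamma_t>\eta$, choose $t_0$ and $\lambda_{t_0}$ so that $\sum_t\lambda_t\bar\Gamma_t=\eta$. Otherwise take $t_0=N$ and $\lambda_N=1$. At each epoch $t$ and in every state, move the fraction $\lambda_t$ of the probability of each positive-gap action to a zero-gap action.

The law of the process up to the state at $t_0$ is unchanged, and no positive gap is used after $t_0$. By (C.2), $J_c$ falls by exactly $\sum_t\lambda_t\bar\Gamma_t$.

Let $p_t$ be the probability that $\Gamma_t(X_t,A_t)>0$ before this change. As $\Psi_t$ is bounded away from zero, $\sum_t\beta^{kt}\lambda_tp_t=O(\eta)$. By (C.1), the change in $J$ is at most a constant times
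$$\sum_t\beta^t\lambda_tp_t=O\big(\beta^{-(k-1)T}\eta+\beta^T\big)\quad\text{for every }T\ge0.$$
Taking $\beta^T$ of order $\eta^{1/k}$ shows that this change is small. If $J_c$ has fallen by $\eta$, the policy is feasible and we are done.

*Step 3.* Otherwise the policy now uses only zero-gap actions from epoch $N$ on, in every state. With this tail and any prefix $\mathbf d$, its constraint cost is the polynomial $Q(\mathbf d)=\mathbb E[\Psi_NW_N(X_N)]$. By (C.2), the prefix of any feasible policy satisfies $Q\le\hat b_1$ as well as the finite-horizon constraints. So this polynomial system has a solution, and the current prefix violates it by at most $\eta$. The Łojasiewicz inequality gives a small change of prefix that achieves feasibility. By (C.1), its effect on $J$ is small. $\Box$
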